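# THE CONVEX AND CONCAVE COSTS MULTIPLY IN MINIMIZING A SADDLE FUNCTION ON A POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the number of oracle calls needed to minimize, within $\epsilon$, a Lipschitz function on a given polytope when the function is convex in $p$ variables and (quasi)concave in $q\le p$ others. For normalized data and small $\epsilon$, and up to a factor $2^{O(q)}$, this number is $\epsilon^{-(q+1)/2}\min\{p,\epsilon^{-2}\}$ in the quasiconcave case and $\epsilon^{-q/2}\min\{p,\epsilon^{-2}\}$ in the concave case. It is $\epsilon^{-q/2}\min\{p,\epsilon^{-1/2}\}$ if the gradient is also Lipschitz. The lower bounds hold for randomized algorithms with any local oracle. Deterministic first-order algorithms attain them when arithmetic is not counted.

## 1. Introduction

The subject of this paper is the least amount of information needed to solve

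$$\text{minimize}\{f(x,y)\mid (x,y)\in D\},\tag{1.1}$$

where $D\subset B^p\times B^q$ is a known nonempty polytope and $B^d$ is the Euclidean unit ball of $\mathbb R^d$. The function $f:\mathbb R^p\times\mathbb R^q\to\mathbb R$ is convex in $x$ and satisfies

$$|f(x,y)-f(x',y')|\le\|x-x'\|+\|y-y'\|.\tag{1.2}$$

A point of $D$ is *$\epsilon$-optimal* if its value is within $\epsilon$ of the global minimum. We consider three classes and attach two exponents to each.

| Class | Further assumption | $\alpha$ | $\nu$ |
|---|---|---|---|
| (Q) | $f$ is quasiconcave in $y$ | $(q+1)/2$ | $2$ |
| (C) | $f$ is concave in $y$ | $q/2$ | $2$ |
| (S) | $f$ is in (Q) and $\nabla f$ is 1-Lipschitz | $q/2$ | $1/2$ |

Kuno [11] solved the rank-two problem, $p=q=1$, by combining a parametric simplex algorithm with a one-dimensional branch-and-bound procedure. In his experiments the branching effort was governed by $\epsilon$ and was insensitive to the size of the problem. Muu and Oettli [12] had treated convex-concave functions of full rank. It is natural to ask whether the economy of the parametric approach survives when only the concave part has low rank. Neighboring subproblems are almost identical, so one might hope to pay for one convex program *plus* a low-dimensional search. We will show that the two costs multiply.

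An algorithm learns about $f$ by calling an oracle at arbitrary points. The oracle is *local* if it gives the same answer at $w$ for any two functions that agree near $w$. A *first-order* oracle returns $f(w)$ and a subgradient with respect to $x$; in class (S) it returns the whole gradient.

**Theorem 1.1.** *Let $p\ge q\ge1$ and $0<\epsilon\le2^{-18}$. For any of the three classes put*

$$W=\epsilon^{-\alpha}\min\{p,\epsilon^{-\nu}\}.$$

*(i) There is a polytope $D$ with the following property. If a randomized algorithm with a local oracle finds an $\epsilon$-optimal point with probability at least $2/3$ for every $f$ in the class, then it makes at least $2^{-32q}W$ calls in the worst case.*

*(ii) For every $D$, a deterministic algorithm finds an $\epsilon$-optimal point with at most $C^qW$ first-order calls, where $C$ is an absolute constant.*

A single convex program takes $O(\min\{p\log(1/\epsilon),\epsilon^{-\nu}\})$ calls, and in the nonsmooth case the logarithm is necessary for fixed $p$ [13, 14]. The theorem therefore measures what can be gained by passing information among $\epsilon^{-\alpha}$ subproblems. For fixed $q$, the gain is only a constant factor when $p\ge\epsilon^{-\nu}$. For fixed $p$ it is the logarithm, and no more.

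Earlier results mostly count subproblems. Vavasis [16] uses about $\epsilon^{-q/2}$ convex programs for a quadratic program with $q$ negative eigenvalues. Giesen et al. [7] show that order $\epsilon^{-1/2}$ solutions are necessary and sufficient to approximate a concavely parameterized path. Pirani [15] bounds the number of subproblems in a cutting-plane method for d.c. programs. Exponents of this kind go back to the approximation of convex sets by Dudley [5] and by Bronshtein and Ivanov [3], whose net of auxiliary centers we borrow. Our concern is the second factor of $W$.

The closest lower bound known to us is that of Basu et al. [1]. They multiply the cost of convex optimization by a factor exponential in the number of integer variables, by placing hard instances on different integer fibers. In (1.1), the Lipschitz condition and concavity tie neighboring subproblems together, so we need convex functions that stay hard when they are known in advance to within $O(\epsilon)$. On the algorithmic side, Fomin and Gasnikov [6] avoid accurate inner solves for a different task, the minimax problem with a low-dimensional block.

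Section 2 constructs the hard problems and proves (i). Sections 3 and 4 prove (ii), using a parametric cutting-plane method and an accelerated gradient method. Section 5 returns to the problems of [11].

## 2. Composition of a Hard Problem from Convex Problems

We use $q+k$ of the convex variables, written $z\in\mathbb R^q$ and $\xi\in\mathbb R^k$. The others do not enter $f$ and vanish on $D$. Put $k_+=\max\{k,1\}$ and $b(\xi)=\|\xi\|_\infty$, with $b=0$ if $k=0$. Given $a>0$, the *window* at $\xi$ is the cube with center $\xi$ and side $a/k_+$.

### 2.1. Two convex functions that are hard to distinguish

The following is a variant of the maximum-of-coordinates function of [13]. Random offsets were used against local oracles by Braun, Guzmán and Pokutta [2].

**Lemma 2.1.** *For $k\ge0$ and $a>0$ there is a random pair $(h^-,h^+)$ of convex 1-Lipschitz functions on $\mathbb R^k$, with finitely many outcomes, such that:*

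*(i) $b-4a\le h^\pm\le b$.*

*(ii) $h^+\ge-a$ everywhere, and $h^-(\xi^\circ)\le-2a$ for some $\xi^\circ\in[-2a,2a]^k$.*

*(iii) If a deterministic procedure inspects $h^-$ on at most $m$ adaptively chosen windows, then the probability that $h^-\ne h^+$ somewhere in these windows is at most $9m/k_+$.*

*Proof:* For $k=0$ take the constants $-2a$ and $-a$. Let $k\ge1$ and $\lambda=a/k$. Coordinate $i$ has $2k$ *slots*, namely the affine functions

$$\ell_{isd}(\xi)=s\xi_i-d\lambda,\qquad s=\pm1,\quad d=1,\dots,k.$$

Independently for each $i$, mark nothing with probability $1/2$, and otherwise mark one of its slots uniformly. Let $h^-$ be the maximum of $b-4a$ and all marked slots. Choose $(\kappa,d)$ uniformly from $\{1,\dots,k\}^2$, independently of the marks, and put

$$h^+(\xi)=\max\{h^-(\xi),\ |\xi_\kappa|-d\lambda\}.$$

Property (i) and the bound $h^+\ge-a$ are immediate. For the rest of (ii), take $\xi_i^\circ=-2as$ if coordinate $i$ has a marked slot of sign $s$, and $\xi_i^\circ=0$ otherwise.

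To prove (iii), we reveal the marks gradually. To *read* a slot is to ask whether it is marked. A coordinate is *settled* once its mark has been found, and its slots are then read no more. When the window at $\xi$ is requested, read the unread slots of unsettled coordinates in decreasing order of their values at $\xi$. If a first mark is found, with value $v$, continue only through values greater than $v-\lambda$.

After this, every unread slot of an unsettled coordinate is dominated throughout the window by the first mark found. If no mark was found, no such slot remains. Hence the readings determine $h^-$ on the window. Moreover, $h^+=h^-$ on all inspected windows unless $\kappa$ is settled or one of $\ell_{\kappa,\pm1,d}$ has been read.

If $t$ slots of an unsettled coordinate have been read, the next one is marked with conditional probability

$$\frac1{4k-t}\in\Big[\frac1{4k},\frac1{2k}\Big].$$

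Thus a window takes at most $4k$ readings on average up to its first mark. At most $2k$ readings follow, one for each pair $(i,s)$. The expected total number of readings is at most $6km$, and the expected number of settled coordinates is at most $6km/(2k)=3m$. Since $(\kappa,d)$ is independent of this process, the required probability is at most $3m/k+6km/k^2=9m/k$. □

### 2.2. Placing many convex functions in one saddle function

Let $h_1,\dots,h_N$ be arbitrary outcomes of $h^-$ or $h^+$.

**Lemma 2.2.** *For each class one can fix $k,a,N$, a polytope $D$ and a label $j(w)\in\{0,\dots,N\}$ depending only on the coordinates $(z,y)$ of $w$, and associate with every $h_1,\dots,h_N$ a function $f$ of the class, so that:*

*(a) $N\ge(2^{14}\epsilon)^{-\alpha}$ and $k_+\ge\min\{p,\epsilon^{-\nu}\}/(512q)$.*

*(b) Near any $w\in\mathbb R^{p+q}$, the function $f$ is determined by the restriction of $h_{j(w)}$ to the window at $\xi$. If $j(w)=0$, it is independent of all the $h_j$ there.*

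*(c) If $h_J$ is an outcome of $h^-$ and all the others are outcomes of $h^+$, then every $\epsilon$-optimal point has label $J$.*

*Proof:* Put $\rho=9\sqrt\epsilon$ and, in any dimension,

$$H(v)=\max_{\|\tau\|\le1}\big(\tau^Tv-\|\tau\|^2/2\big).$$

The maximizer is the projection $\pi(v)$ onto the unit ball. The function $H$ is convex, both $H$ and $\nabla H$ are 1-Lipschitz, and $H(v)=\|v\|^2/2$ for $\|v\|\le1$.

Let $V_d$ be a maximal $3\rho$-separated subset of $\frac14B^d$. Comparing volumes gives $|V_d|\ge(12\rho)^{-d}\ge(2^{14}\epsilon)^{-d/2}$. In each case we will choose $y_1,\dots,y_N\in\frac12B^q$ and take

$$D=\{z=y\in\operatorname{conv}\{y_1,\dots,y_N\},\ \ \xi\in[-2a,2a]^k\}.$$

The other parameters are

$$\text{(Q), (C):}\quad k=\min\{p-q,\lfloor1/(256\epsilon^2)\rfloor\},\qquad a=4\epsilon;$$

$$\text{(S):}\quad k=\min\{p-q,\lfloor1/(8\rho)\rfloor\},\qquad a=1/(4\sqrt{k_+}).$$

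Then $2a\sqrt k\le1/2$, so $D\subset B^p\times B^q$. The bound on $k_+$ follows from $p\le(q+1)\max\{p-q,1\}$.

*Classes (C) and (Q).* We define functions $\psi_\tau(z,y)$, indexed by a convex set $\Omega$, and open subsets $U_1,\dots,U_N$ of $\Omega$.

For (C), let $\Omega=B^q$ and

$$\psi_\tau(z,y)=\tau^Tz-\|\tau\|^2/2-H(y),\qquad \tau(z,y)=\pi(z).$$

The $y_j$ are the points of $V_q$, and $U_j$ is the open ball of radius $\rho$ about $y_j$.

For (Q), split vectors as $y=(y^0,\bar y)\in\mathbb R\times\mathbb R^{q-1}$. Let $S(y)=y^0+H(\bar y)$, $\Omega=\mathbb R\times B^{q-1}$ and

$$\psi_\tau(z,y)=z^0+\bar\tau^T\bar z-\|\bar\tau\|^2/2-S(y)-|S(y)-\tau^0|,\qquad \tau(z,y)=(S(y),\pi(\bar z)).$$

Take one index $j$ for each pair $(r,v)$, where $r\in[0,1/4]$ is a multiple of $12a$ and $v\in V_{q-1}$. Put

$$y_j=(r-\|v\|^2/2,\ v),\qquad U_j=\{\tau\mid|\tau^0-r|<4a,\ \|\bar\tau-v\|<\rho\}.$$

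There are at least $1/(192\epsilon)$ values of $r$, so (a) holds in both cases.

In both cases the $U_j$ have disjoint closures. Also, $\psi_\tau(z,y)$ is concave in $\tau$ and is maximized at $\tau(z,y)$, which depends continuously on $(z,y)$. On $D$ we have, respectively,

$$\psi_\tau=-\|\tau-y\|^2/2,\qquad \psi_\tau=-\|\bar\tau-\bar y\|^2/2-|\tau^0-S(y)|.\tag{2.1}$$

Let $U_0=\Omega\setminus\bigcup_{j\ge1}U_j$ and $h_0=b$, and define

$$f=\frac13\max_{0\le j\le N}\Big[\sup_{\tau\in U_j}\psi_\tau(z,y)+h_j(\xi)\Big].\tag{2.2}$$

This function is convex in $(z,\xi)$. Each bracket is $\sqrt3$-Lipschitz in $x$ and $2\sqrt2$-Lipschitz in $y$, which gives (1.2). In case (C), $f$ is a function of $x$ minus $H(y)/3$. In case (Q), $f(x,\cdot)$ is a nonincreasing function of the convex function $S$, and is therefore quasiconcave.

Let $j(w)$ be the index $j\ge1$ with $\tau(z,y)\in\overline{U_j}$, or $0$ if there is none. Fix $l\ge1$ with $l\ne j(w)$. Near $w$ the maximizer $\tau(z,y)$ stays outside $\overline{U_l}$. The segment from any $\tau\in U_l$ to the maximizer meets $\partial U_l\subset U_0$ at some $\tau'$, and concavity gives $\psi_{\tau'}\ge\psi_\tau$. Since $h_l\le h_0$, the $l$-th bracket can be deleted from (2.2) near $w$. This proves (b).

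For (c), consider the feasible point $z=y=y_J$, $\xi=\xi^\circ$. By (2.1), the $J$-th bracket is at most $-2a$, and every other bracket is at most $-4a+2a$. Thus the minimum is at most $-2a/3$. At a feasible point with label different from $J$, the bracket containing $\tau(z,y)$ is at least $-a$, so $f\ge-a/3$. The difference $a/3$ exceeds $\epsilon$.

*Class (S).* As in Guzmán and Nemirovski [9], we smooth by infimal convolution. Put $\mu=a/(4k_+)$ and

$$\tilde h(\xi)=\min_\eta\{h(\eta)+\|\eta-\xi\|^2/(2\mu)\}.$$

If $h$ is convex and 1-Lipschitz, then so is $\tilde h$, and $\nabla\tilde h$ is $1/\mu$-Lipschitz. Furthermore $\inf h\le\tilde h\le h$. The minimum is attained within distance $\mu$ of $\xi$, so $h$ on the window at $\xi$ determines $\tilde h$ near $\xi$. Lemma 2.1(i) gives $|\tilde h_j-\tilde b|\le4a$.

Let the $y_j$ be the points of $V_q$. Put $\gamma=\rho^2/a$, $\chi(v)=\max\{0,1-\|v\|^2\}^2$ and

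$$G(\xi,y)=\gamma\Big[\tilde b(\xi)+\sum_{j=1}^N\chi\Big(\frac{y-y_j}\rho\Big)\big(\tilde h_j(\xi)-\tilde b(\xi)\big)\Big],$$

$$f=\frac{G(\xi,y)+32H(z)-32H(y)}{80}.$$

The bumps have disjoint supports. Hence $G(\cdot,y)/\gamma$ is a convex combination of convex functions, and $f$ is convex in $x$.

From $k_+\le1/(8\rho)$ we get $\gamma\le\rho$ and $\gamma/\mu=64k_+^2\rho^2\le1$. Also $\|\nabla\chi\|\le2$, and $\nabla\chi$ is 8-Lipschitz. Consequently:

- $\nabla_\xi G$ has norm at most $\rho$, and is 1-Lipschitz in $\xi$ and 4-Lipschitz in $y$;
- $\nabla_yG$ has norm at most $8\rho$, and is 4-Lipschitz in $\xi$ and 32-Lipschitz in $y$.

So $f$ satisfies (1.2), and $\nabla f$ has Lipschitz constant at most $(36+32)/80<1$. The function $G(\xi,\cdot)-32H$ is concave in the open unit ball, which contains all the supports, and it is locally concave off the supports. Thus $f$ is even concave in $y$.

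Let $j(w)$ be the index with $\|y-y_j\|\le\rho$, or $0$ if there is none. Then (a) and (b) hold. On $D$ we have $f=G/80$. In the situation of (c), $G(\xi^\circ,y_J)\le-2\rho^2$, whereas $G\ge-\rho^2$ at points with any other label. Since $\rho^2/80>\epsilon$, (c) follows. □

### 2.3. Lower bound on the number of calls

*Proof of Theorem 1.1(i):* Draw independent pairs $(h_j^-,h_j^+)$ for $j=1,\dots,N$, and an independent uniform index $J$. Let $f^+$ be built from all the $h_j^+$. Let $f$ be built in the same way, with $h_J^-$ in place of $h_J^+$.

Suppose an algorithm makes at most $M$ calls. By fixing its random choices, we may assume that it is deterministic and succeeds on the random $f$ with probability at least $2/3$. By Lemma 2.2(c), a successful output has label $J$.

The run on $f^+$ is independent of $J$. Its output therefore has label $J$ with probability at most $1/N$. It makes at most $M/N$ calls with label $J$ on average, so it makes more than $m=\lfloor8M/N\rfloor$ of them with probability at most $1/8$.

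Now condition on $J$ and on all pairs other than the $J$-th. Stop the run on $f$ before its $(m+1)$-st call with label $J$. By Lemma 2.2(b), this is a procedure inspecting $h_J^-$ on at most $m$ windows. By Lemma 2.1(iii), it coincides with the similarly stopped run on $f^+$, except with probability $9m/k_+$. If these runs coincide and the run on $f^+$ is not stopped, the two outputs agree. Hence

$$\frac23\le\frac1N+\frac18+\frac{72M}{Nk_+}.$$

Lemma 2.2(a) and $\epsilon\le2^{-18}$ give $N\ge4$. Therefore $M\ge Nk_+/256$. Since $\alpha\le q$, this is at least $2^{-14q-17}W/q\ge2^{-32q}W$. □

## 3. Parametric Cutting-Plane Method

Write $w=(x,y)$, and let $w^*=(x^*,y^*)$ be optimal with value $f^*$. We may assume $\dim D\ge1$. Put

$$\theta=\epsilon/4,\qquad\delta=\sqrt\epsilon/4.$$

Let $\mathcal N$ be a maximal $\delta$-separated subset of $2B^q$. Every point of $2B^q$ is within $\delta$ of $\mathcal N$, and $|\mathcal N|\le(1+4/\delta)^q\le(20/\sqrt\epsilon)^q$. All our algorithms return the best feasible point at which they called the oracle.

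### 3.1. Cuts that lose their validity slowly

A *cut sequence* of length $T$ assigns to each stage $t=1,\dots,T$ and each $w\in D$ a vector $g_t(w)$ of norm at most $4$, computed from one call at $w$. It is *valid* if there is a stage $t^*$ such that

$$g_t(w)^T(w^*-w)\le\theta\big((t^*-t)^2-1\big)\tag{3.1}$$

for all $t\le t^*$ and all $w\in D$ that are not $\epsilon$-optimal. For such a point $w$, the subgradient $\sigma$ returned by the oracle satisfies

$$\sigma^T(x^*-x)\le f(x^*,y)-f^*-\epsilon.\tag{3.2}$$

**Lemma 3.1.** *In classes (C) and (S), one can construct a valid cut sequence of length at most $2|\mathcal N|$.*

*Proof:* Join two points of $\mathcal N$ if their distance is at most $2\delta$. The graph is connected, because the closed $\delta$-balls about its vertices cover the connected set $2B^q$. Traversing a spanning tree gives a walk $c_1,\dots,c_T$ through all vertices, with $T\le2|\mathcal N|$. Define $g_t(w)=(\sigma,\ y-c_t)$.

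In either class there is a vector $\beta$ with $\|\beta\|\le1$ such that, writing $e=y-y^*$,

$$f(x^*,y)\le f^*+\beta^Te+\|e\|^2/2\quad\text{for all }y.\tag{3.3}$$

Put $c^*=y^*-\beta$, and choose $t^*$ with $\|c_{t^*}-c^*\|\le\delta$. From (3.2) and (3.3),

$$g_t(w)^T(w^*-w)\le-\epsilon+(c_t-c^*)^Te-\|e\|^2/2\le-\epsilon+\|c_t-c^*\|^2/2.$$

For $j=t^*-t\ge0$, the last term is at most $(2j+1)^2\delta^2/2\le(4j^2+1)\epsilon/16$. This implies (3.1). □

**Lemma 3.2.** *In class (Q), one can construct $|\mathcal N|$ cut sequences, each of length at most $4/\sqrt\epsilon$, of which at least one is valid.*

*Proof:* Let $T=\lceil2\delta/\theta\rceil+1$ and $r_t=1-\delta+t\theta$. For each $c\in\mathcal N$ define

$$g_t(w)=\begin{cases}(\sigma,\ 0),&\|y-c\|\le r_t,\\ (0,\ (y-c)/\|y-c\|),&\|y-c\|>r_t.\end{cases}$$

The set $\{y\mid f(x^*,y)>f^*\}$ is open and convex, and it does not contain $y^*$. Separation and (1.2) give a unit vector $u$ such that

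$$f(x^*,y)\le f^*+\max\{0,\ u^T(y-y^*)\}\quad\text{for all }y.\tag{3.4}$$

Choose $c\in\mathcal N$ within $\delta$ of $y^*-u$, and put $r^*=\|y^*-c\|\in[1-\delta,1+\delta]$. Then

$$u^T(y^*-c)\ge\big(1+(r^*)^2-\delta^2\big)/2\ge r^*-\delta^2/2.$$

Choose $t^*$ with $r^*+\theta\le r_{t^*}<r^*+2\theta$, and let $j=t^*-t\ge0$.

If $\|y-c\|>r_t$, the left side of (3.1) is at most $r^*-r_t\le\theta(j-1)\le\theta(j^2-1)$. Otherwise

$$u^T(y-y^*)\le r_t-r^*+\delta^2/2\le2\theta+\delta^2/2.$$

By (3.2) and (3.4), the left side of (3.1) is then at most $2\theta+\delta^2/2-\epsilon\le-\theta$. □

### 3.2. Sweeping through the stages

Restarting the center-of-gravity method (see [13]) at every stage would cost a factor $\log(1/\epsilon)$. We instead keep every cut and relax it by the square of its age. Given the records $(w_i,g_i,t_i)$ made so far, define

$$P(s)=\{v\in D\mid g_i^T(v-w_i)\le\theta((s-t_i)^2-1)\ \text{for all }i\}.$$

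Volumes and centroids are taken in the affine hull of $D$.

**Algorithm SWEEP.**

*Step 1.* Start with no records and $t=1$.

*Step 2.* While $P(t)\ne\emptyset$, repeat the following:

1° Call the oracle at the centroid $w$ of $P(t+1)$.

2° Add the record $(w,g_t(w),t)$.

*Step 3.* Stop if $t=T$. Otherwise increase $t$ by one and return to Step 2. □

**Theorem 3.3.** *For any cut sequence, SWEEP makes at most $5(p+q)(T+\ln(12/\theta))$ calls. If the sequence is valid, one of the calls is at an $\epsilon$-optimal point.*

*Proof:* Suppose that $v\in P(t)$ at some moment of stage $t$. We claim that, at this moment,

$$v+\frac\theta{12}(D-v)\subset P(t+1),\tag{3.5}$$

$$v+\frac1{s^2}\big(P(t+s)-v\big)\subset P(t+1)\qquad(s\ge1).\tag{3.6}$$

Consider a record of age $r=t-t_i\ge0$. Inclusion (3.5) follows from $\|g_i\|\le4$, $\operatorname{diam}D<3$ and $r^2+1\le(r+1)^2$. Inclusion (3.6) follows from

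$$(1-s^{-2})r^2+s^{-2}(r+s)^2=r^2+2r/s+1\le(r+1)^2.$$

Let $d=\dim D$, and let $\omega_i$ be the volume of the set whose centroid is used in the $i$-th call. Then $\omega_1=\operatorname{vol}D$, and (3.5) gives $\omega_i\ge(\theta/12)^d\omega_1$.

Suppose calls $i$ and $i+1$ belong to the same stage $t$. The function $g_i^T(\cdot-w_i)$ is not identically zero on $D$, since otherwise $P(t)$ would have become empty. The new constraint on $P(t+1)$ is $g_i^T(v-w_i)\le0$. By Grünbaum's theorem [8], a halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Thus $\omega_{i+1}\le(1-1/e)\omega_i$.

Suppose instead that they belong to stages $t<t'$. Apply (3.6) just before call $i$, with $s=t'-t+1$. Adding a record only shrinks the sets, so

$$\omega_{i+1}\le(t'-t+1)^{2d}\omega_i\le4^{d(t'-t)}\omega_i.$$

Among the first $m$ calls, at least $m-T$ consecutive pairs lie in a common stage. Therefore

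$$(\theta/12)^d\le(1-1/e)^{m-T}\,4^{dT},$$

and taking logarithms gives the stated bound.

If the sequence is valid and no call is at an $\epsilon$-optimal point, then (3.1) keeps $w^*$ in $P(t^*)$ throughout stage $t^*$. That stage would never end, contradicting the bound. □

For large $p$ the ordinary subgradient method is enough.

**Lemma 3.4.** *With $O(T\epsilon^{-2})$ calls one can process any cut sequence so that, if it is valid, an $\epsilon$-optimal point is found.*

*Proof:* For each $t$, start anywhere in $D$ and replace $w$ by the projection of $w-(\theta/16)g_t(w)$ onto $D$. Do this $\lfloor128/\theta^2\rfloor+1$ times. At stage $t^*$, by (3.1), each step from a point that is not $\epsilon$-optimal reduces $\|w-w^*\|^2$ by at least $\theta^2/16$. This quantity is initially at most $8$, so some step starts from an $\epsilon$-optimal point. □

Apply the better of these two procedures to the sequences of Lemmas 3.1 and 3.2. Since $p+q\le2p$ and $\ln(12/\theta)\le7/\sqrt\epsilon$, we obtain Theorem 1.1(ii) for (Q) and (C). We also obtain the bound $C^qp\,\epsilon^{-q/2}$ for (S).

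## 4. Accelerated Method for Smooth Problems

It remains to solve class (S) with $O(|\mathcal N|\epsilon^{-1/2})$ calls. For $c\in\mathcal N$ define

$$K(w,\eta)=f(x,\eta)-\|\eta-c\|^2+\|y-c\|^2,\qquad F_c(w)=\max_{\eta\in\mathbb R^q}K(w,\eta).$$

Taking $\eta=y$ shows that $F_c\ge f$. If $c$ is within $\delta$ of $y^*-\beta/2$, then (3.3) gives

$$F_c(w^*)\le f^*+\max_e\big(2\delta\|e\|-\|e\|^2/2\big)=f^*+\epsilon/8.\tag{4.1}$$

We minimize $F_c$ by Nesterov's acceleration [14]. Carmon et al. [4] showed that an inner maximization of this kind need not cost a logarithmic factor. We give a direct deterministic argument for the present case.

**Lemma 4.1.** *For each $c\in\mathcal N$, a point $u\in D$ with $F_c(u)\le F_c(w^*)+\epsilon/2$ can be found with $O(\epsilon^{-1/2})$ calls.*

*Proof:* Write $F=F_c$. The maximizer $Y(w)$ of $K(w,\cdot)$ is the fixed point of

$$\eta\mapsto c+\nabla_yf(x,\eta)/2,\tag{4.2}$$

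which is a contraction with factor $1/2$. Hence $Y$ is 1-Lipschitz and $\|Y-c\|\le1/2$. The function $K(w,\cdot)$ is 1-strongly concave with 3-Lipschitz gradient, so

$$\tfrac12\|\eta-Y(w)\|^2\le F(w)-K(w,\eta)\le\tfrac32\|\eta-Y(w)\|^2.\tag{4.3}$$

Let $A_i=(i+1)^2/40$ and $a_i=A_{i+1}-A_i$. Then $A_{i+1}\le4A_i$ and $a_i^2/A_{i+1}\le1/10$. Start from $u_0=v_0\in D$ and $\eta_0=c$. Iteration $i$ uses five calls:

1° Put $w=(A_iu_i+a_iv_i)/A_{i+1}$. Obtain $\eta_{i+1}$ from $\eta_i$ by applying (4.2) four times at $w$.

2° Let $\ell$ be the linearization of $K(\cdot,\eta_{i+1})$ at $w$. Let $v_{i+1}$ minimize $a_i\ell(v)+\|v-v_i\|^2/2$ on $D$.

3° Put $u_{i+1}=(A_iu_i+a_iv_{i+1})/A_{i+1}$.

Set

$$e_i=\|\eta_i-Y(u_i)\|,\qquad d_i=\|\eta_{i+1}-Y(u_i)\|,\qquad s_i=\|u_{i+1}-w\|=\frac{a_i}{A_{i+1}}\|v_{i+1}-v_i\|.$$

The contraction gives $\|\eta_{i+1}-Y(w)\|\le\|\eta_{i+1}-\eta_i\|/15$. Thus $e_{i+1}\le(e_i+d_i)/15+s_i$, and

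$$e_{i+1}^2\le\tfrac4{225}(e_i^2+d_i^2)+2s_i^2.\tag{4.4}$$

Since $K(\cdot,\eta)$ is convex with 2-Lipschitz gradient, (4.3) yields

$$F(u_{i+1})\le\ell(u_{i+1})+s_i^2+\tfrac32e_{i+1}^2,\qquad \ell(u_i)\le F(u_i)-\tfrac12d_i^2,\qquad \ell(w^*)\le F(w^*).$$

The optimality of $v_{i+1}$ gives

$$a_i\ell(v_{i+1})\le a_i\ell(w^*)+\tfrac12\big(\|v_i-w^*\|^2-\|v_{i+1}-w^*\|^2-\|v_{i+1}-v_i\|^2\big).$$

Define $E_i=A_i\big(F(u_i)-F(w^*)+e_i^2/2\big)+\|v_i-w^*\|^2/2$. The last four inequalities, together with $A_{i+1}\ell(u_{i+1})=A_i\ell(u_i)+a_i\ell(v_{i+1})$, imply

$$E_{i+1}-E_i\le A_{i+1}(s_i^2+2e_{i+1}^2)-\tfrac12A_i(e_i^2+d_i^2)-\tfrac12\|v_{i+1}-v_i\|^2.$$

By (4.4), the first term on the right is at most $\frac12\|v_{i+1}-v_i\|^2+\frac{32}{225}A_i(e_i^2+d_i^2)$. Hence $E_{i+1}\le E_i$.

Finally, $F(u_0)-F(w^*)\le11$, so $E_0\le5$. It follows that $F(u_i)-F(w^*)\le200/(i+1)^2$, and $\lceil20/\sqrt\epsilon\,\rceil$ iterations suffice. □

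Run this method for every $c\in\mathcal N$ and evaluate $f$ at the resulting points. By (4.1), one of them is $\epsilon$-optimal. This completes the proof of Theorem 1.1.

## 5. Consequences for Some Instances

The rank-two problem of [11] has the form (1.1) with $p=q=1$, where $D$ is the planar image of the feasible polytope. Under our normalization, its oracle complexity is $\Theta(1/\epsilon)$, however many edges $D$ has. The lower bound already holds on a segment. On a segment, Kuno's branch-and-bound procedure makes $O(1/\epsilon)$ bisections, since by (1.2) it stops once the two sides of the selected rectangle add up to at most $\epsilon$. No algorithm using a local oracle can make do with a smaller order of calls. If quasiconcavity is strengthened to concavity, the order drops to $\epsilon^{-1/2}$.

Kuno also studies a linear function minus the square of an affine function, and solves this problem by tracing the value function of a parametric linear program. Let us replace the linear function by a convex one:

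$$\text{minimize}\{F(x)-x_1^2/6\mid x\in X\}.\tag{5.1}$$

Here $X\subset B^p$ is a known box, and $F$ is convex, 1-Lipschitz and given by a local first-order oracle.

**Corollary 5.1.** *For $0<\epsilon\le2^{-18}$, the worst-case deterministic and randomized oracle complexities of (5.1) are $\Theta(\epsilon^{-1/2}\min\{p,\epsilon^{-2}\})$. The same lower bound holds for estimating*

$$\varphi(\zeta)=\min\{F(x)\mid x\in X,\ x_1=\zeta\}$$

*within $\epsilon/3$ simultaneously for all feasible $\zeta$.*

*Proof:* Problem (5.1) is (1.1) in class (C), with $f=F(x)-H(y)/3$ and $D=\{(x,x_1)\mid x\in X\}$. For $q=1$, the hard functions (2.2) of class (C) have this form. The first statement follows from Theorem 1.1 and its proof.

Given an estimate $\hat\varphi$, choose $\zeta$ minimizing $\hat\varphi(\zeta)-\zeta^2/6$ within $\epsilon/3$. Then $\zeta$ is the first coordinate of an $\epsilon$-optimal point, so it determines the label $J$. Section 2.3 used nothing else about the output. □

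Thus, when $p\ge\epsilon^{-2}$, subtracting one known square raises the complexity of convex minimization from order $\epsilon^{-2}$ to order $\epsilon^{-5/2}$.

Our upper bounds count oracle calls only; in particular, SWEEP uses exact centroids. They also use subgradients. With function values alone, Theorem 1.1(i) remains true, but Kerger's nearly quadratic bound for convex optimization [10] suggests that the second factor is then larger. We have not determined that factor.
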